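# Gaussian Isoperimetry and Log-Sobolev Inequalities From Tail Bounds Alone for Tame Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for non-log-concave sampling usually assume that the target obeys a log-Sobolev or an isoperimetric inequality. Such inequalities force light tails. The converse is false in general, and the standard converses need a curvature or drift condition that deep nets violate. We prove the converse for *tame* measures, whose densities are definable in an o-minimal structure. For every $\alpha>0$, a tame measure has tails $e^{-c|x|^\alpha}$ if and only if it satisfies the matching isoperimetric inequality. In particular, it satisfies a log-Sobolev inequality if and only if it is sub-Gaussian. The density need not be continuous. Hence the posterior of every tame neural net with a Gaussian prior satisfies a log-Sobolev inequality, for any depth, width, data and temperature. For locally Lipschitz losses we also find the exact exponential growth rate of the constant at low temperature.

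## 1 Introduction

Bayesian inference, noisy gradient training and energy-based modelling all lead to measures $\mu\propto e^{-V}$ with a non-convex $V$. Their theory rests largely on one hypothesis, the log-Sobolev inequality (LSI). It is equivalent to exponential convergence of Langevin dynamics in relative entropy. It also underlies guarantees for discrete samplers (Vempala & Wibisono, 2019; Chen et al., 2022) and for score matching (Koehler et al., 2023).

Which of the measures met in machine learning satisfy it? Sub-Gaussian tails are necessary, and a Gaussian prior supplies them. But tail bounds do not exclude a sequence of ever narrower bottlenecks running off to infinity. The usual criteria exclude these through pointwise conditions on $\nabla V$ and $\nabla^2V$, which already fail for a net with four weights.

We show that such a sequence cannot occur if $V$ is given by a finite formula built from arithmetic, comparisons, $\exp$, $\log$ and $\mathrm{erf}$. Such functions are examples of *tame* functions.

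**Theorem 1.1 (Informal Statement of Theorem 3.2).** *For a tame measure, sub-Gaussian tails, Gaussian isoperimetry and the LSI are equivalent. Tails $e^{-c|x|^\alpha}$ are likewise equivalent to the corresponding isoperimetric inequality, for every $\alpha>0$.*

The proof uses no derivative of $V$. It relies on the following geometric fact.

**Lemma 1.2 (Informal Statement of Lemma 3.1).** *Let $(A_t)$ be a tame family of subsets of a ball. For all large $t$, the mass of $A_t$ can be carried back through the earlier sets $A_\tau$ at speed $O(1/\tau)$, with congestion polynomial in $t/\tau$.*

**Organization.** Section 2 reviews earlier work. Section 3 states the results, including those on Langevin dynamics. Section 4 lists the facts we need from tame geometry, Section 5 proves the main theorem, and Section 6 gives open questions. Appendix A proves the transport lemma and Appendix B treats low temperatures.

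## 2 Related Work

**Review of Isoperimetry From Concentration.** Wang (1997) proved an LSI when $\nabla^2V\succeq-\kappa I$ and $\int e^{c|x|^2}d\mu<\infty$ for $c$ large relative to $\kappa$. Bobkov (1999) treated log-concave measures. Milman (2010) proved a general equivalence between concentration and isoperimetry under such curvature bounds. Our main theorem is an equivalence of this type, with tameness in place of curvature. Unlike Milman's, its constants are not dimension-free.

**Review of Drift Conditions.** Raginsky et al. (2017) obtain an LSI for gradient-Lipschitz losses that are dissipative, meaning $\langle x,\nabla V\rangle\ge c|x|^2-C$. Lytras et al. (2026) allow non-smooth potentials but retain dissipativity. The condition $|\nabla V|^2/s-\Delta V\to\infty$ (Villani, 2009; Shi et al., 2023) yields a Poincaré inequality, by combining an estimate at infinity with a local inequality. We use the same two-part scheme, with a different estimate at infinity.

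**Review of Functional Inequalities for Neural Nets.** Kumar et al. (2026) analyze Langevin Monte Carlo through Villani's condition, for depth-2 nets with a fixed outer layer. Chewi et al. (2024) prove a width-uniform LSI for two-layer mean-field nets with Lipschitz neurons. The closest result for deep nets is that of Tiwary et al. (2026), who study wide classifiers with bounded smooth activations. Beyond depth 2 they prove a Poincaré inequality for the full posterior, but an LSI only after conditioning on bounds for the spectral norms of hidden layers. They note that their argument does not control entropy outside that region. Their constants are explicit and nearly optimal. Ours are not, but our LSI needs no conditioning and no assumption on width, smoothness or boundedness of the gates.

**Related Work in Tame Geometry.** Tameness is a standard hypothesis in non-smooth optimization (Davis et al., 2020). The work closest to our proof is Valette & Valette (2021). They prove the Poincaré inequality on bounded subanalytic domains by moving mass along paths with controlled speed and Jacobian, an idea that we also use. Their construction extends to polynomially bounded structures, which exclude $\exp$ and hence sigmoid and softmax gates. Ours works in every o-minimal structure, and the results cover unbounded domains.

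## 3 Setup and Main Results

**Definition 1 (Tameness).** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Fix one that contains the graph of $\exp$. Its sets, and the functions whose graphs it contains, are called *tame*.

Any o-minimal structure can be enlarged to one containing $\exp$ and $\mathrm{erf}$ (Speissegger, 1999), so requiring $\exp$ loses no generality.

**Definition 2 (Tame Measures).** A *tame measure* is a probability measure $\mu=Z^{-1}e^{-V}\mathbf 1_\Omega\,dx$, where $\Omega\subseteq\mathbb R^d$ is tame, open and connected, and $V:\Omega\to\mathbb R$ is tame, locally bounded and bounded below.

**Definition 3 (Boundary Measure and LSI).** For a Borel set $A$ with open $\varepsilon$-neighbourhood $A^\varepsilon$, let
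$$\mu^+(A)=\liminf_{\varepsilon\downarrow0}\frac{\mu(A^\varepsilon)-\mu(A)}{\varepsilon}.$$
Let $C_{\rm LS}(\mu)$ be the least constant such that $\mathrm{Ent}_\mu(f^2)\le2C_{\rm LS}(\mu)\int|\nabla f|^2d\mu$ for all bounded Lipschitz $f$. Here $\mathrm{Ent}_\mu(h)=\int h\log h\,d\mu-(\int h\,d\mu)\log\int h\,d\mu$.

We write $\mathbb B^d$ for the closed unit ball and $A_t=\{\xi:(t,\xi)\in A\}$ for a fibre. Constants $C,c>0$ may change between lines and never depend on the test function.

**Lemma 3.1 (Transport in a Tame Family).** *Let $A\subseteq\mathbb R\times\mathbb B^d$ be tame. There are $T_0>1$ and $C$ such that the following holds for all $t\ge T\ge T_0$. If $G\ge0$ is $C^1$ on an open set containing $A$, and $G(T,\cdot)=0$ on $A_T$, then*
$$\int_{A_t}G(t,\xi)\,d\xi\le C\int_T^t\Big(\frac t\tau\Big)^d\int_{A_\tau}\Big(|\partial_\tau G|+\frac{|\nabla_\xi G|}{\tau}\Big)d\xi\,d\tau.\tag{3.1}$$

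**Theorem 3.2 (Tails Determine Isoperimetry).** *Let $\mu$ be a tame measure and let $\alpha>0$. The following are equivalent.*

*(i) $\int e^{c|x|^\alpha}d\mu<\infty$ for some $c>0$.*

*(ii) There is $k>0$ such that every Borel set $A$ with $m=\min\{\mu(A),1-\mu(A)\}>0$ satisfies*
$$\mu^+(A)\ge k\,m\,\big(\log\tfrac1m\big)^{1-1/\alpha}.$$

*For $\alpha=2$, both are equivalent to $C_{\rm LS}(\mu)<\infty$.*

**Corollary 3.3 (Nets of Any Architecture).** *Let $L:\mathbb R^d\to[0,\infty)$ be tame and locally bounded. For every $\lambda,\beta>0$, the measure*
$$\mu_\beta\propto e^{-\beta V},\qquad V(\theta)=L(\theta)+\tfrac\lambda2|\theta|^2,\tag{3.2}$$
*satisfies (ii) with $\alpha=2$, and an LSI.*

*Proof.* The measure is tame, and its density is at most a multiple of a Gaussian density. ∎

This covers the squared, hinge and cross-entropy losses on any finite data set. The net may use ReLU, sigmoid, tanh, SoftPlus or GELU gates, convolutions, residual connections, softmax attention, and normalization with a positive stabilizer. Discontinuous operations such as top-$k$ routing are allowed.

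We add three remarks. *Firstly,* tameness cannot be dropped. The potential $V(x)=x^2(1+\sin^2x)$ gives a sub-Gaussian measure on $\mathbb R$. For $A_j=[(j+\frac12)\pi,\infty)$ we have $\mu^+(A_j)\le Ce^{-2\pi^2j^2}$ and $\mu(A_j)\ge cj^{-1}e^{-\pi^2(j+1)^2}$, so (ii) fails.

*Secondly,* the pointwise criteria of Section 2 do not give Corollary 3.3. Let $\sigma$ be the sigmoid and take $L(\theta)=(\theta_1\theta_2\theta_3\,\sigma(\theta_4))^2$. For every $\lambda>0$, all three fail as $t\to\infty$:

- At $(t,t,0,0)$ we have $|\nabla V|^2=2\lambda^2t^2$ and $\Delta V=t^4/2+4\lambda$, so Villani's condition fails for every $s$.
- At $(t,t,t,-5)$ we have $\langle\theta,\nabla V\rangle=2L\cdot(3-5\sigma(5))+\lambda|\theta|^2\to-\infty$, so $V$ is not dissipative.
- At $(t,t,t,0)$ the second derivative along $(1,-1,0,0)/\sqrt2$ is $\lambda-t^4/2$, so the Hessian is not bounded below.

*Thirdly,* the constant $k$ is not explicit. It cannot depend on the tails alone, since a tame potential can have an arbitrarily high barrier inside the unit ball. The next result shows that barriers determine the exponential order of the LSI constant.

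### 3.1 Global Convergence of Langevin Dynamics at Low Temperature

Let $V$ be as in (3.2), with $L$ locally Lipschitz, and fix a global minimizer $\theta^*$. Define
$$H(\theta)=\inf_{\Gamma}\max_{\Gamma}V-V(\theta),\qquad H=\sup_\theta H(\theta),$$
where $\Gamma$ ranges over continuous paths from $\theta$ to $\theta^*$.

**Theorem 3.4 (Dependence on Temperature).** *Let $L\ge0$ be tame and locally Lipschitz, and let $\lambda>0$. Then $H<\infty$, and there is $C$ such that*
$$C_{\rm LS}(\mu_\beta)\le C\beta^{2d}e^{\beta H}\qquad\text{for all }\beta\ge1.$$
*Conversely, if $0<h<H$, there is $c_h>0$ with $C_{\rm LS}(\mu_\beta)\ge c_he^{\beta h}$ for all $\beta\ge1$.*

For smooth potentials on compact manifolds, estimates of this form are due to Holley et al. (1989).

Let $\rho_t$ be the law of the Langevin dynamics $d\theta_t=-\nabla V(\theta_t)\,dt+\sqrt{2/\beta}\,dB_t$. We understand it as the reversible diffusion with Dirichlet form $\beta^{-1}\int|\nabla f|^2d\mu_\beta$.

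**Corollary 3.5.** *In the setting of Theorem 3.4, fix a bounded initial density $\rho_0$ with $\mathbb E V(\theta_0)<\infty$. There are $C,c>0$ such that for all $\beta\ge1$ and $t\ge0$,*
$$\mathrm{KL}(\rho_t\|\mu_\beta)\le C\beta\exp\big(-c\,t\,\beta^{-2d-1}e^{-\beta H}\big),$$
$$\mathbb EV(\theta_t)-\min V\le\tfrac2\beta\big(\mathrm{KL}(\rho_t\|\mu_\beta)+d\log\beta+C\big).$$

*Proof.* Put $\tilde Z_\beta=\int e^{-\beta(V-\min V)}$. For $\beta\ge1/2$ we have $c\beta^{-d}\le\tilde Z_\beta\le C$, so $\mathrm{KL}(\rho_0\|\mu_\beta)\le C\beta$. By time $t$ the LSI contracts relative entropy by the factor $e^{-2t/(\beta C_{\rm LS})}$ (Bakry et al., 2014, Theorem 5.2.1). This gives the first bound. The second follows from the variational formula for relative entropy:
$$\tfrac\beta2\big(\mathbb EV(\theta_t)-\min V\big)\le\mathrm{KL}(\rho_t\|\mu_\beta)+\log(\tilde Z_{\beta/2}/\tilde Z_\beta).\qquad∎$$

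Gaussian initialization qualifies whenever the loss grows at most polynomially. Its $\chi^2$ divergence from $\mu_\beta$ can be infinite, in which case the usual bound from a Poincaré inequality is vacuous. If all sublevel sets of $V$ are connected, then $H=0$, and excess loss $\epsilon$ is reached in time $\tilde O(\epsilon^{-2d-1})$.

## 4 Overview of the Tools From Tame Geometry

Facts (T1)–(T4) are standard (van den Dries, 1998).

**(T1) Closure.** Anything defined from tame objects by a first-order formula is tame. This includes suprema, interiors, distance functions and derivatives.

**(T2) Monotonicity.** A tame function $h$ on $(t_0,\infty)$ is eventually $C^1$ and has a limit in $[-\infty,\infty]$. The same holds for $th'(t)$, and a positive limit of $th'(t)$ would force $h\ge c\log t$. Hence
$$h\text{ bounded above}\ \Rightarrow\ t\,(h'(t))_+\to0,\qquad h\text{ bounded}\ \Rightarrow\ t\,h'(t)\to0.\tag{4.1}$$

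**(T3) Cells.** A *cell* in $\mathbb R^{k+1}$ lies over a cell $S$ in $\mathbb R^k$. It is either the graph of a tame $C^1$ function on $S$, or the open band between two such functions $\zeta_1<\zeta_2$, where $\zeta_1\equiv-\infty$ and $\zeta_2\equiv\infty$ are allowed.

Given finitely many tame sets and functions, there is a finite partition into cells such that each set is a union of cells and each function is $C^1$ on each cell of its domain. The projections of the cells again form a partition into cells. Each cell is connected, and a coordinate projection maps it diffeomorphically onto an open cell. A cell in $\mathbb R^k\times\mathbb R^l$ over $S$ either has only Lebesgue-null fibres or is open in $S\times\mathbb R^l$. A tame set has empty interior if and only if it is null, and then it is a union of cells of lower dimension.

**(T4) Choice.** A tame family of non-empty sets has a tame selection.

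**(T5) Lipschitz Cells** (Kurdyka & Parusiński, 2006, Proposition 1.4; see also Pawłucki, 2008). A tame set $A\subseteq\mathbb R^k\times\mathbb B^d$ is a finite disjoint union of tame pieces with the following property. For each piece there is an orthogonal change of coordinates in $\mathbb R^d$ after which every fibre over $p\in\mathbb R^k$ is either null or of the form
$$\{(x',x_d):x'\in W_p,\ f(p,x')<x_d<h(p,x')\}.$$
Here $W_p\subseteq\mathbb R^{d-1}$ is open, and $f(p,\cdot),h(p,\cdot)$ are $C^1$ with gradients bounded by a constant $M$ independent of $p$.

We also use two facts from analysis. The first is the co-area inequality $\int|\nabla g|\,d\mu\ge\int\mu^+(\{g>t\})\,dt$ for Lipschitz $g$ (Bobkov & Houdré, 1997). The second is Rothaus' lemma (Bakry et al., 2014, Lemma 5.1.4): for every $a\in\mathbb R$,
$$\mathrm{Ent}_\mu(f^2)\le\mathrm{Ent}_\mu((f-a)^2)+2\int(f-a)^2d\mu.\tag{4.2}$$

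## 5 Proof of Theorem 3.2

Put $\gamma=1-1/\alpha$ and $n=d+1$. Steps I–IV prove that (i) implies (ii).

### Step I: Passing to the Region Under the Density

Add a constant so that $V\ge0$. Let $E\subseteq\mathbb R^n$ be the interior of $\{(x,u):x\in\Omega,\ 0<u<e^{-V(x)}\}$. By (T3), taking the interior removes only a null set. So Lebesgue measure on $E$ has $x$-marginal $Z\mu$.

For $y\in E$ define
$$\delta(y)=\mathrm{dist}(y,\mathbb R^n\setminus E)\le\tfrac12,\qquad\ell(y)=\log\frac1{\delta(y)},\qquad t(y)=\ell(y)^{1/\alpha}.$$
The open ball of radius $\delta(y)$ about $y$ lies in $E$, and its points $(x,u)$ have $|x|\ge|y|-2$. By (i),
$$\delta(y)^n\le C\mu(|x|\ge|y|-2)\le Ce^{-c|y|^\alpha}.$$
Since $\ell\ge\log2$, there is a constant $K$ such that
$$|y|\le K\,t(y)\qquad\text{on }E.\tag{5.1}$$

### Step II: A Hardy Inequality

We claim that there is $r_0>0$ such that every bounded Lipschitz $F:\mathbb R^n\to[0,\infty)$ satisfies
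$$\int_E\ell^\gamma F\le C\int_E|\nabla F|+C\int_{\{\delta\ge r_0\}}F.\tag{5.2}$$
We also claim that
$$\mathrm{vol}\{y\in E:\delta(y)<r\}\le C\sqrt r\qquad\text{for }r\le1/e.\tag{5.3}$$
Since $E$ has finite volume, mollification and Fatou's lemma let us assume that $F$ is $C^1$.

The function $\delta$ is tame, so it is $C^1$ near almost every point of $E$. At such points $|\nabla\delta|=1$, so $|\partial_j\delta|\ge n^{-1/2}$ for some $j$. For each $j$, decompose the set where this holds into cells, with $y_j$ as the last coordinate, and keep the open cells. These finitely many cells cover $E$ up to a null set.

Fix one of them, $P$, and write $y=(y',y_j)$. Lines in direction $j$ meet $P$ in intervals, on which $\delta$ is strictly monotone. So $y\mapsto(y',\delta(y))$ is a diffeomorphism of $P$ onto an open set. Its inverse has the form $y_j=\varphi(y',r)$, with
$$1\le|\partial_r\varphi|\le\sqrt n,\qquad|\nabla_{y'}\varphi|\le\sqrt n.$$

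Use the coordinates $t=t(y)$ and $\xi=y'/(Kt)$. By (5.1), they map $P\cap\{t>1\}$ onto a tame open set $A\subseteq(1,\infty)\times\mathbb B^{n-1}$. The inverse map is
$$Y(t,\xi)=\big(Kt\xi,\ \varphi(Kt\xi,e^{-t^\alpha})\big),$$
and on $A$ it satisfies
$$|\partial_tY|\le C,\qquad\|D_\xi Y\|\le Ct,\qquad cJ(t)\le|\det DY|\le CJ(t),\quad J(t):=t^{n+\alpha-2}e^{-t^\alpha}.\tag{5.4}$$
For every real $q$ and all $\tau\ge1$,
$$\int_\tau^\infty t^qe^{-t^\alpha}dt\le C_{q,\alpha}\,\tau^{q+1-\alpha}e^{-\tau^\alpha}.\tag{5.5}$$
Integrating $J$ over $t>(\log\frac1r)^{1/\alpha}$ and summing over the cells gives (5.3).

Choose $T$ larger than the $T_0$ of Lemma 3.1 for each of the finitely many sets $A$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,T]$ and one on $[T+1,\infty)$. Put $G(t,\xi)=\chi(t)F(Y(t,\xi))$. By (5.4),
$$|\partial_tG|+|\nabla_\xi G|/t\le C\,\Psi\circ Y,\qquad\Psi:=|\nabla F|+F\,\mathbf 1_{\{t(y)\le T+1\}}.$$
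Apply (3.1), multiply by $t^{\alpha-1}J(t)$, and integrate over $t>T$. By (5.5),
$$\int_\tau^\infty(t/\tau)^{n-1}t^{\alpha-1}J(t)\,dt\le CJ(\tau).$$
Exchanging the order of integration therefore gives
$$\int_A t^{\alpha-1}G\,J\,d\xi\,dt\le C\int_A(\Psi\circ Y)\,J\,d\xi\,d\tau.$$
Since $t^{\alpha-1}=\ell^\gamma$, changing variables back yields $\int_P\chi(t(y))\,\ell^\gamma F\le C\int_P\Psi$. Sum over the cells and set $r_0=e^{-(T+1)^\alpha}$. As $\ell^\gamma$ is bounded on $\{\delta\ge r_0\}$, we obtain (5.2).

### Step III: Functions With Small Support

Let $F:\mathbb R^n\to[0,1]$ be Lipschitz, with $\mathrm{vol}(E\cap\{F>0\})\le v$. We show that if $v$ is below a threshold depending only on $E$ and $\alpha$, then
$$\int_EF\le C\big(\log\tfrac1v\big)^{-\gamma}\int_E|\nabla F|+\frac v4.\tag{5.6}$$

Tile $\mathbb R^n$ by cubes of volume $2v$, and let $r=2\sqrt n\,(2v)^{1/n}$ be twice their diameter. A cube $Q$ that meets $\{\delta\ge r\}$ lies in $E$, so $F$ vanishes on at least half of it. The $L^1$ Poincaré inequality on a cube then gives $\int_QF\le Cr\int_Q|\nabla F|$. Hence
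$$\int_{\{\delta\ge r\}}F\le Cr\int_E|\nabla F|.\tag{5.7}$$
For small $v$ we have $r\le r_0$. Then (5.2) and (5.7) give $\int_E\ell^\gamma F\le C\int_E|\nabla F|$.

- If $\gamma\ge0$, then $\ell^\gamma\ge c(\log\frac1v)^\gamma$ on $\{\delta<r\}$. Adding (5.7) proves (5.6).
- If $\gamma<0$, then $\ell^\gamma\ge(4\log\frac1v)^\gamma$ on $\{\delta\ge v^4\}$. By (5.3), the rest of $E$ has volume at most $Cv^2\le v/4$. Again (5.6) follows.

### Step IV: The Isoperimetric Inequality

Let $A\subseteq\mathbb R^d$ be Borel, with $m$ as in (ii). We may assume $\mu^+(A)<\infty$, so that $\mu(A^\varepsilon)\to\mu(A)$. The functions $f_\varepsilon=(1-\mathrm{dist}(\cdot,A)/\varepsilon)_+$ then converge to $\mathbf 1_A$ in $L^1(\mu)$, and
$$\liminf_{\varepsilon\downarrow0}\int|\nabla f_\varepsilon|\,d\mu\le\mu^+(A).$$

Take $F(x,u)=f_\varepsilon(x)$ if $\mu(A)\le\frac12$, and $F(x,u)=1-f_\varepsilon(x)$ otherwise. Then $\int_EF\to Zm$, and for small $\varepsilon$ we may use $v=2Zm$ in Step III. If $m$ is at most a small constant $m_0$, then (5.6) gives
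$$m\le C\big(\log\tfrac1m\big)^{-\gamma}\mu^+(A)+\frac m2.$$
This is (ii) for such sets.

For $m>m_0$, fix a bounded connected smooth domain $U$ with $\overline U\subseteq\Omega$ and $\mu(U)\ge1-m_0/2$. Since $V$ is bounded on $U$, the classical Poincaré inequality gives
$$\inf_{a\in\mathbb R}\int_U|f_\varepsilon-a|\,d\mu\le C\int|\nabla f_\varepsilon|\,d\mu.$$
The left side tends to $\min\{\mu(U\cap A),\mu(U\setminus A)\}\ge m_0/2$. So $\mu^+(A)\ge c$, which completes the proof of (ii).

### Step V: The Remaining Implications

Assume (ii) and let $m(r)=\mu(|x|>r)$. This function is locally Lipschitz, because the density is bounded. For almost every $r$ with $0<m(r)\le\frac12$, applying (ii) to a ball gives $-m'\ge km(\log\frac1m)^\gamma$. So $(\log\frac1m)^{1/\alpha}$ grows at rate at least $k/\alpha$, which proves (i).

Now let $\alpha=2$. An LSI implies (i) by Herbst's argument (Bakry et al., 2014, Proposition 5.4.1). That (ii) implies an LSI is a known implication, going back to Ledoux (1994). We include the short argument.

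Let $g\ge0$ be bounded and Lipschitz, with $\mu(g>0)\le\frac12$ and $\int g^2d\mu=1$. Put $\Lambda(t)=\log\max\{2,t^2\}$ and $X=\int g^2\Lambda(g)\,d\mu$. Then $\mu(g>t)\le e^{-\Lambda(t)}$ for $t>0$, and $\int_0^at\Lambda(t)\,dt\ge a^2\Lambda(a)/8$. Apply the co-area inequality to $\int_0^gt\sqrt{\Lambda(t)}\,dt$. With (ii) and Cauchy–Schwarz, this gives
$$\frac k8X\le k\int_0^\infty t\Lambda(t)\,\mu(g>t)\,dt\le\int g\sqrt{\Lambda(g)}\,|\nabla g|\,d\mu\le\sqrt X\,\|\nabla g\|_{L^2(\mu)}.$$
Thus
$$\mathrm{Ent}_\mu(g^2)+2\int g^2d\mu\le4X\le256k^{-2}\int|\nabla g|^2d\mu.$$
By homogeneity, the inequality between the outer terms holds without the normalization. Apply it to $(f-a)_+$ and $(f-a)_-$, where $a$ is a median of $f$. Subadditivity of $\mathrm{Ent}_\mu$ and (4.2) give $C_{\rm LS}(\mu)\le128/k^2$. ∎

## 6 Conclusion

For tame measures, whether an LSI or a Gaussian isoperimetric inequality holds is decided by the tails. In particular, any positive amount of weight decay gives both, for every tame net.

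Three questions remain. Our constants are not explicit in the architecture, and it would be valuable to know when they are polynomial in its size. The power $\beta^{2d}$ in Theorem 3.4 is unlikely to be sharp. Finally, our results do not cover periodic activations or general population losses, which need not be tame.

## A Establishing the Transport Lemma

We induct on the dimension, alternating between sets and weights. A set in dimension $d$ reduces to a weight in dimension $d-1$, namely its thickness. A weight reduces to its superlevel sets, at the price of one more parameter. The following notion records how fast the parameters may move.

### A.1 Gauges

**Definition 4.** A *gauge* on $\mathbb R^k$ is a finite partition of $\mathbb R^k$ into cells, together with a tame function $N(p,v)\in[0,\infty]$, defined for $v$ tangent at $p$ to the cell containing $p$. We require that $N(p,\cdot)$ be sublinear with $N(p,0)=0$, and that
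$$t\,N(p(t),p'(t))\to0\quad\text{as }t\to\infty,\quad\text{for every tame curve }p:(t_0,\infty)\to\mathbb R^k.\tag{A.1}$$
A $C^1$ curve $p:[a,b]\to\mathbb R^k$ is *slow* if it stays in one cell and $N(p,p')<1$ throughout.

Condition (A.1) makes sense because a tame curve is eventually $C^1$ and eventually stays in one cell. Slow curves need not be tame. We may refine the partition of a gauge, and we may add finitely many gauges on a common refinement. The result is a gauge whose slow curves are slow for each original gauge.

**Lemma A.1.** *After refining the partition, $N$ is finite and continuous on the tangent bundle of each cell.*

*Proof.* We induct on the dimension $l$ of a cell $S$. The case $l=0$ is trivial. By a coordinate projection we may take $S$ open in $\mathbb R^l$.

For $e\in\{\pm e_1,\dots,\pm e_l\}$, the set $\{p:N(p,e)=\infty\}$ has empty interior. Indeed, for an interior point $p_0$, the curve $p_0-e/t$ would violate (A.1). By (T3), $B(p)=\max_eN(p,e)$ is therefore finite and continuous on a tame open set $S'\subseteq S$ of full measure. By sublinearity,
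$$|N(p,v)-N(p,\tilde v)|\le B(p)\|v-\tilde v\|_1\qquad(p\in S').\tag{A.2}$$

By (T3), the discontinuities of $N$ in $S'\times\mathbb R^l$ form a null set. So for almost every $p$, the function $N$ is jointly continuous at $(p,v)$ for a dense set of $v$. By (A.2) it is then jointly continuous at $(p,v)$ for every $v$. The remaining points of $S$ form a tame null set. Refine so that this set is a union of cells of lower dimension, and apply the induction hypothesis to those cells. ∎

**Lemma A.2 (Lifting).** *For every gauge on $\mathbb R^{k+1}$ there is a gauge on $\mathbb R^k$ with the following property. Given a slow curve $p:[a,b]\to\mathbb R^k$ and $z_b\in(0,1)$, there is $z:[a,b]\to(0,1)$ such that $(p,z)$ is slow, $z(b)=z_b$, and*
$$z(\tau)\ge e^{-(b-\tau)}z_b\qquad(a\le\tau\le b).$$

*Proof.* Apply Lemma A.1. Refine further, so that $\mathbb R^k\times(0,1)$ is a union of cells and the projections of the cells partition $\mathbb R^k$. Let $P\subseteq\mathbb R^k\times(0,1)$ be a cell over $S$.

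If $P$ is a graph, let $\mathcal H$ consist of the last coordinate function $z$. If $P$ is a band $\zeta_1(p)<z<\zeta_2(p)$, let $\mathcal H=\{z,\ z-\zeta_1,\ \zeta_2-z\}$. On the tangent bundle of $P$ put
$$\tilde N=N+\sum_{h\in\mathcal H}(d\log h)_+.$$
This function is continuous, and sublinear in the tangent vector. Each $\log h$ is bounded above, so by (4.1) $\tilde N$ satisfies (A.1) for tame curves in $P$.

On the tangent bundle of $S$ define
$$N_P(p,v)=\sup_{z\in P_p}\ \inf\big\{\tilde N((p,z),(v,q)):(v,q)\text{ is tangent to }P\text{ at }(p,z)\big\}.$$
It is tame and sublinear in $v$. Suppose it violates (A.1) along a tame curve $p(t)$ in $S$. By (T2) there is $\eta>0$ with $tN_P(p,p')>\eta$ for all large $t$. By (T4) we can choose a tame $z(t)$ at which the infimum exceeds $\eta/t$. Taking $q=z'(t)$ contradicts (A.1) for $\tilde N$. So we obtain a gauge on $\mathbb R^k$ by summing, on each $S$, the functions $N_P$ of the cells $P$ over it.

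Let $p$ be slow for this gauge, and let $P$ be the cell containing $(p(b),z_b)$. Along any lift on $[\tau,b]$ with $\tilde N<1$, every $h\in\mathcal H$ has logarithmic derivative below $1$. Hence
$$h(p(\tau),z(\tau))\ge e^{-(b-\tau)}h(p(b),z_b).\tag{A.3}$$
It remains to find such a lift on all of $[a,b]$. If $P$ is the graph of $\zeta$, take $z=\zeta\circ p$.

If $P$ is a band, let $\Sigma=\{(\tau,z):a\le\tau\le b,\ (p(\tau),z)\in P\}$. Since $N_P(p,p')<1$, each point of $\Sigma$ admits a number $q$ with
$$\tilde N\big((p(\tau),z),(p'(\tau),q)\big)<1.$$
By continuity, the same $q$ works at nearby points of $\Sigma$. The condition is convex in $q$, so a partition of unity gives a smooth $q(\tau,z)$ that satisfies it on all of $\Sigma$. Solve $z'=q(\tau,z)$ backwards from $z(b)=z_b$. By (A.3) the solution stays in a compact subset of $\Sigma$, so it extends to $[a,b]$. ∎

### A.2 The Induction

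Let $w:\mathbb R^k\times\mathbb R^d\to[0,\infty)$ be tame, bounded, and zero outside $\mathbb R^k\times\mathbb B^d$. Along a curve $p$, write $w_\tau=w(p(\tau),\cdot)$. We call $w$ *$m$-transportable* if there are a gauge on $\mathbb R^k$ and a constant $C$ such that
$$\int g(b,x)\,w_b(x)\,dx\le C\int_a^be^{m(b-\tau)}\int|Dg(\tau,x)|\,w_\tau(x)\,dx\,d\tau\tag{A.4}$$
for every slow curve $p:[a,b]\to\mathbb R^k$ and every admissible $g$. Here $D$ is the gradient in $(\tau,x)$. *Admissible* means that $g\ge0$ is $C^1$ on a relatively open subset of $[a,b]\times\mathbb R^d$ containing $\{(\tau,x):w_\tau(x)>0\}$, and that $g(a,\cdot)=0$ on $\{w_a>0\}$. The space $\mathbb R^0$ is a point of unit mass.

**Lemma A.3.** *For all $k$ and $d$, every such $w$ is $(d+1)$-transportable. If $w$ is an indicator function, it is $d$-transportable.*

*Proof.* We induct on $d$, for all $k$ at once.

**Indicators in dimension $0$.** Take $N=0$ and a partition in which the set is a union of cells. Then $w_\tau$ is constant along a slow curve, and (A.4) is the fundamental theorem of calculus.

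**From indicators to weights in dimension $d$.** Scale so that $w\le1$. The set $\{(p,z,x):0<z<1,\ w(p,x)>z\}$ is tame, so (A.4) holds for its indicator with $m=d$ and some gauge on $\mathbb R^{k+1}$. Take the gauge on $\mathbb R^k$ given by Lemma A.2.

For a slow curve $p$ and $j\ge1$, let $z_j$ be a lift with $z_j(b)=2^{-j}$. Since $z_j(\tau)\ge e^{-(b-\tau)}2^{-j}$, summing geometric series gives
$$w_b\le\sum_{j\ge1}2^{-j}\mathbf 1_{\{w_b>z_j(b)\}},\qquad\sum_{j\ge1}2^{-j}\mathbf 1_{\{w_\tau>z_j(\tau)\}}\le2e^{b-\tau}w_\tau.$$
A function that is admissible for $w$ along $p$ is admissible for the indicator along each $(p,z_j)$. Apply (A.4) along these curves, multiply by $2^{-j}$, and sum. This gives (A.4) for $w$ with $m=d+1$.

**From weights in dimension $d-1$ to indicators in dimension $d$.** Inequality (A.4) is unchanged by orthogonal maps of $\mathbb R^d$, and gauges can be added. So we may split the set into finitely many tame pieces and ignore null fibres.

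Apply (T5). Then apply (T3) to the functions $f,h$ on $\{(p,x'):x'\in W_p\}$. It suffices to treat a piece
$$\{(p,x',x_d):(p,x')\in P,\ f(p,x')<x_d<h(p,x')\},$$
where $P$ is a cell over $S$ that is open in $S\times\mathbb R^{d-1}$. The functions $f<h$ are $C^1$ on $P$, are bounded by $1$ in absolute value, and have $x'$-gradients bounded by $M$.

On the tangent bundle of $S$ put
$$N_0(p,v)=\sup_{x'\in P_p}\big(|D_pf(p,x')v|+|D_ph(p,x')v|\big),$$
and let $N_0=0$ on the other cells of $\mathbb R^k$. We check (A.1) by following a nearly worst point, a device from the Yomdin–Gromov parametrization theorem (Gromov, 1987).

If (A.1) fails along a tame curve $p(t)$ in $S$, then (T2) and (T4) give $\eta>0$ and a tame curve $\xi(t)\in P_{p(t)}$ at which the sum above exceeds $\eta/t$ for all large $t$. But
$$D_pf(p,\xi)\,p'=\frac d{dt}\big[f(p(t),\xi(t))\big]-\nabla_{x'}f(p,\xi)\cdot\xi'(t).$$
Both $f(p(t),\xi(t))$ and $\xi(t)$ are tame and bounded, so the right side is $o(1/t)$ by (4.1). The same holds for $h$, a contradiction. So $N_0$ is a gauge.

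By the induction hypothesis, the thickness $\omega=(h-f)\mathbf 1_P$ is $d$-transportable. Add its gauge to $N_0$. Let $p$ be slow for the sum, and let $g$ be admissible for the piece. If $p$ does not lie in $S$, the left side of (A.4) is zero. Otherwise, for $u\in(0,1)$ put
$$g_u(\tau,x')=g\big(\tau,x',(1-u)f(p(\tau),x')+u\,h(p(\tau),x')\big).$$
This function is admissible for $\omega$. Since $N_0(p,p')<1$, we have $|Dg_u|\le(M+2)|Dg|$ at corresponding points. Apply (A.4) to $g_u$ and $\omega$, and integrate over $u$. As $dx_d=\omega\,du$, this gives (A.4) for the piece with $m=d$. ∎

### A.3 Proof of Lemma 3.1

Apply Lemma A.3 to $\mathbf 1_A$, with $k=1$. By (A.1) for the curve $p(t)=t$, there is $T_0>1$ such that $[T_0,\infty)$ lies in one cell and $tN(t,1)<1$ there. So $p(s)=e^s$ is slow on $[\log T,\log t]$. Apply (A.4) to $g(s,\xi)=G(e^s,\xi)$ and substitute $\tau=e^s$. Since $|Dg|\le\tau|\partial_\tau G|+|\nabla_\xi G|$, we obtain (3.1). ∎

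## B Bounding the Log-Sobolev Constant at Low Temperature

We prove Theorem 3.4. Constants in this appendix do not depend on $\beta\ge1$. Add a constant so that $\min V=1$. Then $|x|\le K\sqrt{V(x)}$ for some $K$. Write $Z_\beta=\int e^{-\beta V}$ and $\mathcal E(f)=\int|\nabla f|^2d\mu_\beta$. For the upper bound, mollification lets us take $f$ smooth and bounded, with bounded gradient.

### Step I: An Estimate at Infinity

Apply Lemma 3.1 to $A=\{(t,\xi):t>1,\ V(Kt\xi)<t^2\}$, with $T=T_0$. Let $F\ge0$ be smooth and zero on $\{V<T^2\}$, and take $G(t,\xi)=F(Kt\xi)$. For $t\ge T$ this gives
$$\int_{\{V<t^2\}}F\le C\int_T^t(t/\tau)^{2d}\int_{\{V<\tau^2\}}|\nabla F|\,dx\,d\tau.$$
For $\beta,\tau\ge1$, the substitution $u=\beta(t^2-\tau^2)$ shows that
$$\int_\tau^\infty2\beta t^3e^{-\beta t^2}dt=(\tau^2+\beta^{-1})e^{-\beta\tau^2},$$
$$\int_\tau^\infty(t/\tau)^{2d}\,2\beta t^3e^{-\beta t^2}dt\le C\tau^2e^{-\beta\tau^2},\qquad\int_\tau^\infty t^2e^{-\beta t^2}dt\le C\tau e^{-\beta\tau^2}.$$
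Multiply the inequality for $F$ by $2\beta t^3e^{-\beta t^2}$ and integrate over $t>T$. These three estimates give
$$\int VF\,d\mu_\beta\le C\int\sqrt V\,|\nabla F|\,d\mu_\beta.$$

Choose a centred ball $B_R\supseteq\{V<T^2\}$, and a smooth cutoff $\chi$ that is $0$ on $B_R$ and $1$ outside $B_{R+1}$. Taking $F=(\chi f)^2$ and using Cauchy–Schwarz gives $\int V\chi^2f^2d\mu_\beta\le C\mathcal E(\chi f)$. Since $V$ is bounded on $B_{R+1}$,
$$\int Vf^2d\mu_\beta\le C\mathcal E(f)+C\int_{B_{R+1}}f^2d\mu_\beta.\tag{B.1}$$

### Step II: An Entropy Estimate

The set $\{(x,z):z>\sqrt{V(x)}\}$ is tame, open and connected. Let $\nu_\beta$ be the probability measure on it with density $2\beta ze^{-\beta z^2}/Z_\beta$. Its $x$-marginal is $\mu_\beta$, and the conditional mean of $z^2$ given $x$ is $V+1/\beta\le2V$.

The measure $\nu_1$ is tame, and it is sub-Gaussian because $|x|\le Kz$. By Theorem 3.2 it satisfies an LSI. Put
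$$\varrho=\frac{d\nu_\beta}{d\nu_1}=\frac{\beta Z_1}{Z_\beta}e^{-(\beta-1)z^2}.$$
Since $\beta Z_1\ge Z_\beta$, we have $-\log\varrho\le\beta z^2$. Applying the LSI of $\nu_1$ to $f\sqrt\varrho$ gives
$$\mathrm{Ent}_{\mu_\beta}(f^2)=\mathrm{Ent}_{\nu_1}(f^2\varrho)-\int f^2\log\varrho\,d\nu_\beta\le C\mathcal E(f)+C\beta^2\int Vf^2d\mu_\beta.\tag{B.2}$$

### Step III: The Local Estimate

We use the path method of Holley et al. (1989). Let $B'$ be the closed centred ball of radius $R+1+\sqrt d$, and let $H'=\sup_{x\in B'}H(x)$. Straight paths show that $H'<\infty$.

For $z\in\theta^*+\beta^{-1}\mathbb Z^d$, let $Q_z\subset Q_z'$ be the cubes centred at $z$ with half-sides $1/\beta$ and $2/\beta$. Let $f_z$ be the Lebesgue mean of $f$ on $Q_z$. There are $O(\beta^d)$ lattice points in $B'$, and their cubes $Q_z$ cover $B_{R+1}$.

Join each such $z$ to $\theta^*$ by a path on which $V\le V(z)+H'+1/\beta$. These paths lie in a fixed bounded set, and $V$ is Lipschitz on every ball. Sample the path finely, round to the lattice, and erase loops. We obtain distinct lattice points $z=z_0,\dots,z_J=\theta^*$ such that
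$$J\le C\beta^d,\qquad Q_{z_{i+1}}\subseteq Q'_{z_i},\qquad V\le V(z)+H'+C/\beta\ \text{ on each }Q'_{z_i}.$$

The Poincaré inequality on $Q'_{z_i}$ gives $|f_{z_i}-f_{z_{i+1}}|^2\le C\beta^{d-2}\int_{Q'_{z_i}}|\nabla f|^2$. These cubes have bounded overlap. With $a=f_{\theta^*}$, Cauchy–Schwarz yields
$$|f_z-a|^2\le C\beta^{2d-2}e^{\beta(V(z)+H')}Z_\beta\,\mathcal E(f).$$
On $Q_z$ the function $\beta V$ varies by at most $C$. Therefore
$$\int_{Q_z}(f-a)^2d\mu_\beta\le C\beta^{-2}\int_{Q_z}|\nabla f|^2d\mu_\beta+C\beta^{d-2}e^{\beta H'}\mathcal E(f).$$
Summing over $z$ gives
$$\int_{B_{R+1}}(f-a)^2d\mu_\beta\le C\beta^{2d-2}e^{\beta H'}\mathcal E(f).$$
Apply (B.1) and (B.2) to $f-a$, and then use (4.2) and $V\ge1$. We obtain
$$C_{\rm LS}(\mu_\beta)\le C\beta^{2d}e^{\beta H'}.\tag{B.3}$$

### Step IV: The Lower Bound

Let $0<h<H$. Choose $x$ and $\eta>0$ with $H(x)>h+4\eta$. Let $O$ be the component of the open set $\{V<V(x)+h+4\eta\}$ that contains $x$. Then $\theta^*$ lies in another component. The function
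$$f=\mathbf 1_O\cdot\min\big\{1,\ (V(x)+h+3\eta-V)_+/\eta\big\}$$
is Lipschitz with compact support. It equals $1$ near $x$ and $0$ near $\theta^*$, and its gradient vanishes where $V<V(x)+h+2\eta$. Hence
$$\mathrm{Var}_{\mu_\beta}(f)\ge\mu_\beta(f=1)\,\mu_\beta(f=0)\ge cZ_\beta^{-2}e^{-\beta(V(x)+1+2\eta)},\qquad\mathcal E(f)\le CZ_\beta^{-1}e^{-\beta(V(x)+h+2\eta)}.$$
An LSI implies $\mathrm{Var}_{\mu_\beta}(f)\le C_{\rm LS}(\mu_\beta)\,\mathcal E(f)$ (Bakry et al., 2014, Proposition 5.1.3). Since $Z_\beta\le Ce^{-\beta}$, we get $C_{\rm LS}(\mu_\beta)\ge c_he^{\beta h}$.

Comparing this with (B.3) as $\beta\to\infty$ gives $h\le H'$. So $H=H'<\infty$, and (B.3) is the claimed upper bound. ∎
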